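\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sS}{\mathsf{S}}

\title{Greedy local search can take exponentially many steps\\ at treedepth three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A strict local search climbs a fitness landscape one variable at a time, and greedy local search always takes the steepest available step.
Cohen, Jeavons, Kaznatcheev, van Marle and Vazquez Alferez recently showed that a binary Boolean valued constraint satisfaction problem (VCSP) of treedepth $3$ can have an exponentially long ascent.
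Greedy local search avoids their ascent, and they conjectured that an exponential steepest ascent needs treedepth at least $4$.
We disprove this conjecture and strengthen their theorem in three ways, using only unary and binary constraints.
For the \emph{longest} ascent, we construct
(1) a VCSP of vertex cover number $2$ on $4r+2$ variables with an ascent of length $12\cdot 2^r-10$.
For the \emph{steepest} ascent, we construct
(2) a VCSP of treedepth $3$ on $12r+1$ variables in which every steepest ascent from a designated assignment has length $38\cdot 2^r-16r-38$,
and we prove that
(3) predicting the peak found by greedy local search is PSPACE-complete at treedepth $3$.
The parameter values are optimal, since lowering either by one makes all ascents at most quadratic.
\end{abstract}

\section{Introduction}

The running time of local search is governed by the lengths of uphill paths in a fitness landscape.
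Let $V$ be a set of $n$ Boolean variables and let $f:\{0,1\}^V\to\mathbb Z$ be a \emph{fitness function}.
A \emph{flip} changes one variable, its \emph{gain} is the resulting change in $f$, and it is \emph{improving} if its gain is positive.
An assignment with no improving flip is a \emph{local peak}.
An \emph{ascent} is a sequence of improving flips that ends at a local peak.
It is a \emph{steepest ascent} if each flip has the largest gain available when it is made.
These are the ascents followed by \emph{greedy local search}.

One long ascent shows only that a sufficiently bad choice of flips is slow.
A long steepest ascent shows that a standard algorithm is slow.
This paper asks how little interaction between the variables is enough for each of these to happen.

\subsection{Valued constraint graphs and their parameters}

A \emph{binary Boolean VCSP} represents a fitness function as a quadratic polynomial with integer weights,
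\[
f(x)=w(\emptyset)+\sum_{u}w(\{u\})\,x_u+\sum_{\{u,v\}}w(\{u,v\})\,x_ux_v .
\]
Its \emph{constraint graph} has vertex set $V$ and an edge for each pair with $w(\{u,v\})\ne0$.

The \emph{vertex cover number} of a graph is the least number of vertices that meet every edge.
Its \emph{treedepth} is the least height, counted in vertices, of a rooted forest on $V$ in which every edge of the graph joins a vertex to one of its ancestors.
Graphs of treedepth at most two are disjoint unions of stars.
A connected graph has treedepth at most three exactly when deleting some vertex leaves a disjoint union of stars.
Vertex cover number two implies treedepth at most three, which in turn implies pathwidth at most two.

\subsection{Prior constructions for longest and steepest ascents}

Kaznatcheev, Cohen and Jeavons~\cite{KCJ} proved that every ascent has length at most $\binom{n+1}{2}$ when the constraint graph is a tree.
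Summing over components gives the same bound for forests.
Beyond forests, most sparse examples of long ascents are chains of constant-size gadgets, and so have treedepth $\Theta(\log n)$.

For the longest ascent, chains of pathwidth two suffice for exponential length~\cite{MT,KCJ}.
Cohen et al.~\cite[Theorem~4]{star} replaced the chain by triangles that share one centre.
This gave an ascent of length $10\cdot2^r-9$ on $4r+1$ variables at treedepth three, with linear vertex cover number.
They also obtained an exponential ascent with logarithmic vertex cover number, using constraints of logarithmic arity, and expected that binary constraints would be enough~\cite[Example~14]{star}.

For the steepest ascent, exponential chains were given by Haken and Luby~\cite{HL}, by Cohen, Cooper, Kaznatcheev and Wallace~\cite{CCKW}, and by Kaznatcheev and van Marle~\cite{KvM}.
Pathwidth two was reached by Kaznatcheev and Vazquez Alferez~\cite{KVA} and by van Marle~\cite{vM}.
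At treedepth three the best lower bound was quadratic~\cite[Example~7]{star}, and Cohen et al.\ conjectured that exponential length requires treedepth at least four~\cite[Section~4]{star}.
On the positive side, Kaznatcheev~\cite[Theorem~4]{Kvc} has since shown that steepest ascents have length at most $2^{2k}(n-k+1)$ at vertex cover number $k$.

For the shortest ascent, exponential length is possible at pathwidth three with ternary constraints~\cite{KV}.
At treedepth three, however, every assignment has an ascent of length at most $3n-1$~\cite[Theorem~11]{star}.

\subsection{Our contribution}

We prove three strengthenings of \cite[Theorem~4]{star}, all for binary Boolean VCSPs:
\begin{description}
\item[Theorem~\ref{thm:cover}:] Vertex cover number two allows an exponential ascent.
\item[Theorem~\ref{thm:steepest}:] Treedepth three allows an exponential steepest ascent, however ties are broken.
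\item[Theorem~\ref{thm:pspace}:] At treedepth three, it is PSPACE-complete to determine the value of a given variable at the peak found by greedy local search.
\end{description}
Theorem~\ref{thm:steepest} is the main result and refutes the conjecture above.
We know of no earlier superpolynomial steepest ascent at any constant treedepth, and of no earlier superpolynomial ascent at any constant vertex cover number.
Table~\ref{tab:summary} places the new bounds among the known ones.

\begin{table}[ht]
\centering
\begin{tabular}{l||c|c|c}
Constraint graph & Longest ascent & Steepest ascent & Shortest ascent\\\hline
treedepth $\le2$ & $\Theta(n^2)$ \cite{KCJ,star} & $\Theta(n)$ \cite{star} & $\Theta(n)$ \cite{star}\\
vertex cover number $\le2$ & $2^{\Theta(n)}$ (Theorem~\ref{thm:cover}) & $\Theta(n)$ \cite{Kvc} & $\Theta(n)$ \cite{star}\\
treedepth $\le3$ & $2^{\Theta(n)}$ \cite{star} & $2^{\Theta(n)}$ (Theorem~\ref{thm:steepest}) & $\Theta(n)$ \cite{star}
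\end{tabular}
\caption{Worst-case ascent lengths for binary Boolean VCSPs on $n$ variables.}
\label{tab:summary}
\end{table}

Our constructions use three earlier ideas.
From \cite{star} we take the star of geometrically scaled gadgets, in which a heavy gadget twice neutralises its own effect on the centre.
The use of very small gains to impose an order on a steepest ascent appears in \cite{KvM} and \cite[Example~7]{star}.
Encoding a number problem in small perturbations of an exponential counter follows Disser and Skutella's work on the simplex method~\cite{DS}.
The new ingredient is a reusable star-shaped gadget that can wait, offering only tiny gains, while the centre flips back and forth.

\section{Longest ascent: stars with two centres}

We begin with the simpler construction, in which all leaves are independent of each other and are attached to two centres $u$ and $v$.

\begin{example}\label{ex:cover}
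For $y\in\{0,1\}^4$, define the gadget
\[
G(u,v,y)=y_1(1+2u-4v)+y_2(1-8u-2v)+y_3(9-2u-8v)+y_4(1-4u+2v).
\]
For $r\ge0$, let $D_r$ be the VCSP on $u$, $v$ and $y^1,\dots,y^r\in\{0,1\}^4$ with fitness function
\[
D_r=7^r(u+v)+\sum_{k=1}^r7^{k-1}G(u,v,y^k).
\]
Its constraint graph is the complete bipartite graph $K_{2,4r}$.
\end{example}

Table~\ref{tab:cover} gives a 14-step ascent in $D_1$.
The centres move from $00$ to $11$ twice, first with $y=1100$ and then with $y=0011$.
In both cases the gadget has the same effect on them:
\begin{equation}\label{eq:neutral}
G(u,v,1100)=2-6(u+v),\qquad G(u,v,0011)=10-6(u+v).
\end{equation}

\begin{table}[ht]
\centering
\begin{tabular}{c|cc||c|cc||c|cc}
Step & $uv$ & $y$ & Step & $uv$ & $y$ & Step & $uv$ & $y$\\\hline
0&00&0000& 5&11&0100& 10&00&0011\\
1&00&1000& 6&01&0100& 11&10&0011\\
2&00&1100& 7&01&0000& 12&11&0011\\
3&10&1100& 8&01&0010& 13&11&0001\\
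4&11&1100& 9&00&0010& 14&11&0000
\end{tabular}
\caption{An ascent in $D_1=7(u+v)+G$. The fitness after step $i$ is exactly $i$.}
\label{tab:cover}
\end{table}

\begin{theorem}\label{thm:cover}
The VCSP $D_r$ on $4r+2$ variables has an ascent of length $12\cdot2^r-10$.
\end{theorem}

\begin{proof}
We show by induction on $k$ that $D_k$ has a sequence of $L_k=12\cdot2^k-10$ improving flips from $00\,(0000)^k$ to $11\,(0000)^k$.
For $D_0=u+v$, flip $u$ and then $v$.

Let $k\ge1$.
When $y^1,\dots,y^{k-1}$ are all zero, $D_k=7^{k-1}D_1(u,v,y^k)$, so every step of Table~\ref{tab:cover} is improving.
When $y^k\in\{1100,0011\}$, equation~\eqref{eq:neutral} shows that $D_k$ differs from $D_{k-1}$ by a constant.
We may therefore replace steps 3--4, and also steps 11--12, by the sequence for $D_{k-1}$.
Each replacement takes $uv$ from $00$ to $11$ and returns $y^1,\dots,y^{k-1}$ to zero.
The resulting sequence has $2L_{k-1}+10=L_k$ flips.

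At $11\,(0000)^r$, either centre has gain $-7^r$, and the leaves of gadget $k$ have gains $-1,-9,-1,-1$ times $7^{k-1}$.
So the sequence for $D_r$ ends at a local peak.
\end{proof}

\section{Steepest ascent: stars of stars}

By the bound of \cite{Kvc}, every steepest ascent in Example~\ref{ex:cover} is linear.
To slow down greedy local search we return to a single centre $x_c$ and attach many small stars to it, which we call \emph{blades}.

The difficulty is that greedy local search prefers heavy gadgets, whereas the doubling argument needs the light ones to move first.
Our blade has two waiting states, $\sA$ and $\sB$, in which it has no effect on the centre and offers at most a tiny gain for \emph{either} value of $x_c$.
On its way from $\sA$ to $\sB$ it passes a state $\sK$, where it can ``kick'' the centre to its other value and hold it there while lighter blades reset.
From $\sB$ it can move to a state $\sS$, from which a later kick returns it to $\sA$.

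A blade has six Boolean variables: a hub $z$ and five leaves $\ell',\ell'',p,m',m''$.
Put $\ell=\ell'+\ell''$ and $m=m'+m''$.
The \emph{state} of the blade is the four-digit string $z\ell pm$.
For a Boolean input $s$, let
\begin{equation}\label{eq:F}
F(s;z,\ell,p,m)=26s+z(25-24s)+13\ell(1-s-z)+p(7z-4s-1)+m(s+2z-2).
\end{equation}
This polynomial is quadratic, and none of its terms contains two leaves.

\begin{definition}[Star of blades]\label{def:star}
A \emph{star of $N$ blades} has a centre $x_c$ and disjoint blades $1,\dots,N$.
It is specified by the following data.
\begin{itemize}
\item Each blade $j$ is either \emph{positive}, with input $s_j=x_c$, or \emph{negative}, with input $s_j=1-x_c$.
\item Each blade $j$ has an integer \emph{scale} $W_j\ge32N$ and a \emph{cut} $\kappa_j\in\{0,\dots,j-1\}$.
\item There is a \emph{bias} $h=h_0+\sum_{j=1}^N h_jp_j$ with integer coefficients, where $|h_j|\le W_j/4$ for $j\ge1$.
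\end{itemize}
With $\alpha_j=2(N+1-j)$ and $\beta_j=2(N-\kappa_j)+1$, its fitness function is the quadratic polynomial
\begin{equation}\label{eq:f}
f=x_ch+\sum_{j=1}^N\Big(W_jF(s_j;z_j,\ell_j,p_j,m_j)+\alpha_j\ell_j(2z_j-1)+\beta_jm_j\Big).
\end{equation}
\end{definition}

The bias will be zero until Section~\ref{sec:consequences}.
The small weights $\alpha_j,\beta_j$ are at most $2N+1$ and satisfy
\begin{equation}\label{eq:order}
\alpha_1>\dots>\alpha_N>0,\qquad
\alpha_i>\beta_j\ \text{ for } i\le\kappa_j,\qquad
\alpha_i<\beta_j\ \text{ for } i>\kappa_j.
\end{equation}
In particular $\beta_j>\alpha_j$.

Call blade $j$ \emph{up} when $s_j=1$ and \emph{down} when $s_j=0$.
Raising $z$, $\ell$, $p$ or $m$ by one changes $F$ by, respectively,
\begin{equation}\label{eq:marginals}
25-24s-13\ell+7p+2m,\qquad 13(1-s-z),\qquad 7z-4s-1,\qquad s+2z-2 .
\end{equation}
Raising $s$ changes $F$ by $\varphi=26-24z-13\ell-4p+m$.
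Hence the gain of flipping the centre is exactly
\begin{equation}\label{eq:centre}
(1-2x_c)h+\sum_{j\text{ down}}W_j\varphi_j-\sum_{j\text{ up}}W_j\varphi_j .
\end{equation}
Every blade will travel around the following cycle of twelve states:
\begin{equation}\label{eq:cycle}
\begin{aligned}
\sS=1212&\to0212\to0202\to0201\to\sA=0200\to0100\to0000\to1000\\
&\to\sK=1010\to1011\to\sB=1012\to1112\to\sS .
\end{aligned}
\end{equation}
Table~\ref{tab:blade} evaluates $\varphi$ and \eqref{eq:marginals} for each combination of input and state that will occur.

\begin{table}[ht]
\centering
$\begin{array}{c|r|r|rrrrrr|l}
 & \text{state} & \varphi & z & \ell{+} & \ell{-} & p & m{+} & m{-} & \text{best gain}\\\hline
\text{up} & \sS=1212 & -26 & \mathbf{14} & & 13 & -2 & & -1 & \text{fast}\\
 & 0212 & -2 & -14 & & 0 & \mathbf{5} & & 1 & \text{fast}\\
 & 0202 & 2 & -21 & & 0 & -5 & & \mathbf{1} & \text{fast}\\
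 & 0201 & 1 & -23 & & 0 & -5 & -1 & \mathbf{1} & \text{fast}\\
 & \sA=0200 & 0 & -25 & & \mathbf{0} & -5 & -1 & & \alpha_j\\
 & 0100 & 13 & -12 & 0 & \mathbf{0} & -5 & -1 & & \alpha_j\\
 & 0000 & 26 & \mathbf{1} & 0 & & -5 & -1 & & \text{fast}\\
 & 1000 & 2 & -1 & -13 & & \mathbf{2} & 1 & & \text{fast}\\
 & \sK=1010 & -2 & -8 & -13 & & -2 & \mathbf{1} & & \text{fast: }W_j+\beta_j\\
 & 1011 & -1 & -10 & -13 & & -2 & \mathbf{1} & -1 & \text{fast: }W_j+\beta_j\\
 & \sB=1012 & 0 & -12 & -13 & & -2 & & -1 & \text{at rest}\\\hline
\text{down} & \sK=1010 & -2 & -32 & 0 & & -6 & \mathbf{0} & & \beta_j\\
 & 1011 & -1 & -34 & 0 & & -6 & \mathbf{0} & 0 & \beta_j\\
 & \sB=1012 & 0 & -36 & \mathbf{0} & & -6 & & 0 & \alpha_j\\
 & 1112 & -13 & -23 & \mathbf{0} & 0 & -6 & & 0 & \alpha_j\\
 & \sS=1212 & -26 & -10 & & 0 & -6 & & 0 & \text{at rest}\\
 & \sA=0200 & 0 & -1 & & -13 & -1 & -2 & & \text{at rest}
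\end{array}$
\caption{The change in $F$ caused by each flip in blade $j$. The columns $\ell{\pm}$ and $m{\pm}$ raise or lower the corresponding count, and a blank marks an impossible flip. The flip with the best gain in $f$ is in bold.}
\label{tab:blade}
\end{table}

\begin{lemma}\label{lem:blade}
Suppose blade $j$ is in a row of Table~\ref{tab:blade}.
If the row is marked ``at rest'', the blade has no improving flip.
Otherwise, every flip of largest gain within the blade takes it to the next state of \eqref{eq:cycle}, with the gain given in the last column.
A gain marked ``fast'' exceeds every $\alpha_i$ and $\beta_i$.
\end{lemma}

\begin{proof}
By \eqref{eq:f}, a gain equals $W_j$ times the table entry, plus a correction.
The correction has absolute value at most $4\alpha_j$ for $z$, $\alpha_j$ for $\ell$, $|h_j|$ for $p$, and $\beta_j$ for $m$.
Each of these is at most $W_j/4$.
So a larger entry always gives a larger gain, a negative entry gives a negative gain, and a positive entry gives a gain of at least $3W_j/4>2N+1$.
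This settles the fast rows.

In the other rows only zero entries can give improving flips, and their gains equal their corrections.
These are $\pm\alpha_j(2z-1)$ for $\ell{\pm}$, and $\pm\beta_j$ for $m{\pm}$.
Since $\beta_j>\alpha_j>0$, the last column follows.
\end{proof}

A tie between $\ell'$ and $\ell''$, or between $m'$ and $m''$, does not affect the next state.
We now describe how the blades take turns.

\begin{definition}
For $1\le j\le N+1$, an assignment is \emph{$j$-ready} if every blade $i<j$ is at rest, every blade $i\ge j$ is at $\sA$ or $\sB$, and flipping the centre is not improving.
\end{definition}

An $(N+1)$-ready assignment is a local peak.
Let $\sigma$ denote the total scale of the blades at $\sS$, and put
\[
\rho=26\sigma+(2x_c-1)h .
\]
When the first two conditions of the definition hold, \eqref{eq:centre} equals $-\rho$, so the third condition says that $\rho\ge0$.

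\begin{lemma}\label{lem:turn}
Every steepest ascent from a $j$-ready assignment, with $j\le N$, begins as follows.
No blade $i>j$ moves during the steps described.
\begin{enumerate}
\item[(a)] If blade $j$ is at rest, the assignment is already $(j+1)$-ready.
If it is down at $\sB$, the next two steps take it to $\sS$, and the result is $(j+1)$-ready.
\end{enumerate}
Otherwise blade $j$ is up at $\sA$, and the next four steps take it to $\sK$.
At that point let $\rho'$ be the value of $\rho$, and let $\sigma'$ be the total scale of the blades $i<j$ at $\sA$.
Let $H$ be the maximum of $|h|$ as $p_1,\dots,p_j$ vary and the later $p_i$ stay fixed.
\begin{enumerate}
\item[(b)] \emph{(Failed kick.)} If $\rho'>W_j-\beta_j$, the next two steps take blade $j$ to $\sB$, and the result is $(j+1)$-ready.
\item[(c)] \emph{(Kick.)} If $26\sigma+2\sigma'+H<W_j-\beta_j$, the next step flips the centre.
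Then each blade $i<j$ advances along \eqref{eq:cycle}, possibly by zero steps, until it first meets the state below.
Finally, two steps take blade $j$ to $\sB$.
\[
\begin{array}{c|cc}
 & \text{up after the kick} & \text{down after the kick}\\\hline
i\le\kappa_j & \sB & \sS\\
\kappa_j<i<j & \sA & \sB
\end{array}
\]
\end{enumerate}
\end{lemma}

\begin{proof}
A blade $i>j$ at $\sA$ or $\sB$ contributes nothing to \eqref{eq:centre}.
For either value of $x_c$, its gains are at most $\alpha_i<\alpha_j$.
Before each step below, blade $j$ offers a gain of at least $\alpha_j$, so these later blades never move.
The blades $i<j$ stay at rest until the centre flips.

\medskip\noindent\textbf{Part (a):}
The first claim is immediate.
For the second, blade $j$ is down and $\varphi_j\le0$ at each of $\sB$, $1112$ and $\sS$, while $h$ does not change.
So flipping the centre remains non-improving, and Lemma~\ref{lem:blade} gives the two steps.

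\medskip\noindent\textbf{From $\sA$ to $\sK$:}
At each of $\sA$, $0100$, $0000$ and $1000$ we have $\varphi_j\ge0$ and $p_j=0$.
Blade $j$ is up, so flipping the centre remains non-improving, and Lemma~\ref{lem:blade} gives the four steps.
At $\sK$, the centre has gain $2W_j-\rho'$ and blade $j$ has best gain $W_j+\beta_j$.

\medskip\noindent\textbf{Part (b):}
Here $2W_j-\rho'<W_j+\beta_j$, so the blade moves to $1011$.
The gain of the centre drops to $W_j-\rho'$, so the blade moves on to $\sB$.
It is now at rest, and the centre has gain $-\rho'<0$.

\medskip\noindent\textbf{Part (c):}
Here $\rho'\le26\sigma+H<W_j-\beta_j$, so the centre flips and blade $j$ becomes down.
Keep $\sigma$ and $\sigma'$ at their values from just before this flip.
The earlier blades were at rest, so each is now up at $\sS$, up at $\sA$, or down at $\sB$.

We claim that the centre cannot flip back while blade $j$ is at $\sK$ or $1011$.
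Blade $j$ contributes at most $-W_j$ to \eqref{eq:centre}.
Until the centre flips, Lemma~\ref{lem:blade} confines each earlier blade $i$ to one of three parts of the cycle:
\begin{itemize}
\item up, between $\sS$ and $\sB$, where it contributes at most $26W_i$;
\item up, between $\sA$ and $\sB$, where it contributes at most $2W_i$;
\item down, between $\sB$ and $\sS$, where it contributes at most $0$.
\end{itemize}
So the gain of the centre is at most $-W_j+26\sigma+2\sigma'+H<0$, as claimed.

With the centre fixed, different blades do not affect each other's gains, and blade $j$ offers exactly $\beta_j$.
Thus every earlier blade advances for as long as its best gain exceeds $\beta_j$, and blade $j$ waits.
By \eqref{eq:order}, a blade $i\le\kappa_j$ has $\beta_i>\alpha_i>\beta_j$, so it advances until it is at rest.
A blade with $\kappa_j<i<j$ makes its fast moves and then waits, up at $\sA$ or down at $\sB$, with best gain $\alpha_i<\beta_j$.
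These are the states in the table.
The next two steps are those of blade $j$.
\end{proof}

Call blade $j$ \emph{strong} if
\[
26\sum_{i<j}W_i+\max|h|\le\tfrac23W_j .
\]
Since $\beta_j\le W_j/4$, a strong blade always meets the condition in part (c).

\begin{example}\label{ex:steepest}
\textbf{(Star of blades with an exponential steepest ascent)}
Take $N=2r$ blades with scales $W_j=40^jN$ and bias $h=0$.
For $k=1,\dots,r$, let blade $2k-1$ be negative with cut $0$, and let blade $2k$ be positive with cut $2k-2$.
Since $\sum_{i<j}W_i<W_j/39$, every blade is strong.
The initial assignment has $x_c=1$, the positive blades at $\sA$, and the negative blades at $\sB$.
There are $12r+1$ variables, and each weight has $O(r)$ bits.
\end{example}

\begin{theorem}\label{thm:steepest}
In Example~\ref{ex:steepest}, every steepest ascent from the initial assignment has length exactly $38\cdot2^r-16r-38$.
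\end{theorem}

\begin{proof}
Consider assignments with $x_c=1$ in which every blade after the first $2k$ is at $\sA$ or $\sB$.
Call such an assignment a \emph{$k$-start} if, among the first $2k$ blades, the positive ones are at $\sA$ and the negative ones are at $\sB$.
Call it a \emph{$k$-finish} if instead the positive ones are at $\sB$ and the negative ones are at $\sS$.
As $h=0$, we always have $\rho\ge0$, so a $k$-finish is $(2k+1)$-ready.

We prove by induction that every steepest ascent from a $k$-start reaches a $k$-finish after $T_k=38\cdot2^k-16k-38$ steps, without moving any later blade.

\medskip\noindent\textbf{Base case:}
A $0$-start is a $0$-finish, and $T_0=0$.

\medskip\noindent
Now take a $k$-start with $k\ge1$.

\medskip\noindent\textbf{First recursion:}
The assignment is also a $(k-1)$-start, so $T_{k-1}$ steps lead to a $(k-1)$-finish.
Blade $2k-1$ is down at $\sB$.
By Lemma~\ref{lem:turn}(a), two more steps take it to $\sS$, and the result is $2k$-ready.

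\medskip\noindent\textbf{Kick to $0$:}
Blade $2k$ is up at $\sA$, so Lemma~\ref{lem:turn}(c) applies with cut $2k-2$.
This blade and the centre take seven steps in total.
Among the first $2k-2$ blades, each negative one takes ten steps from $\sS$ to $\sB$, and each positive one takes two steps from $\sB$ to $\sS$.
Blade $2k-1$ lies beyond the cut and takes only the four steps from $\sS$ to $\sA$.
After these $11+12(k-1)$ steps, $x_c=0$, blade $2k$ is at $\sB$, and the assignment is $(2k-1)$-ready.

\medskip\noindent\textbf{Kick to $1$:}
Blade $2k-1$ is up at $\sA$, so Lemma~\ref{lem:turn}(c) applies with cut $0$.
This blade and the centre take seven steps.
Each earlier positive blade takes four steps from $\sS$ to $\sA$, and each earlier negative blade stays at $\sB$.
After these $7+4(k-1)$ steps we have a $(k-1)$-start in which blades $2k-1$ and $2k$ are at $\sB$.

\medskip\noindent\textbf{Second recursion:}
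Another $T_{k-1}$ steps lead to a $(k-1)$-finish.
By Lemma~\ref{lem:turn}(a), two more steps take blade $2k-1$ to $\sS$.
The result is a $k$-finish.

\medskip\noindent
The total number of steps is $2T_{k-1}+16k+6=T_k$, which completes the induction.
The initial assignment is an $r$-start, and an $r$-finish is a local peak.
\end{proof}

\section{Consequences for the complexity of greedy local search}
\label{sec:consequences}

The two constructions locate the exact parameter values at which exponential ascents first appear.

\begin{proposition}\label{prop:parameters}
Every star of blades has treedepth three.
For binary Boolean VCSPs, the least treedepth that allows exponential steepest ascents is three, and the least vertex cover number that allows exponential ascents is two.
\end{proposition}

\begin{proof}
Root a tree at the centre, with the hubs as its children and the five leaves of each blade as the children of their hub.
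By \eqref{eq:F} and \eqref{eq:f}, every binary constraint joins a vertex to an ancestor, so the treedepth is at most three.
It is at least three because $x_c,z_1,\ell_1'$ form a triangle.
In Example~\ref{ex:cover}, the set $\{u,v\}$ is a vertex cover.
Theorems~\ref{thm:steepest} and~\ref{thm:cover} therefore show that the stated values suffice.
A graph of treedepth at most two, or of vertex cover number at most one, is a forest, and then all ascents have length at most $\binom{n+1}{2}$ by \cite{KCJ}.
\end{proof}

A long steepest ascent might still have an endpoint that is easy to predict, as it does in Example~\ref{ex:steepest}.
We therefore consider the problem \textsc{Greedy Peak}.
Its input is a binary Boolean VCSP with weights written in binary, an initial assignment, and a variable.
It asks whether that variable equals $1$ at the end of the steepest ascent that breaks ties by least index.
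Problems of this kind are known to be PSPACE-complete for general local search~\cite{PSY} and for the simplex method~\cite{FS}.
We show that stars of blades are already this hard.
By contrast, a global peak of a star of blades is easy to find: try both values of $x_c$ and optimise each blade separately.

We reduce from deciding the truth of sentences of the form
\begin{equation}\label{eq:sentence}
Q_ry_r\cdots Q_2y_2:\quad \sum_{k=2}^r w_ky_k\ne T ,
\end{equation}
where each $Q_k$ is $\forall$ or $\exists$, the $y_k$ are Boolean, the $w_k$ are non-negative integers, and $T$ is an integer.
This problem is PSPACE-hard by the usual digit encoding for subset sum, which we recall.
Start from a quantified 3-CNF formula, whose truth is PSPACE-complete to decide~\cite{SM}.
Let $g_i$ be the number of true literals in clause $i$, an affine function of the variables.
The clause holds exactly when $g_i+e_i+e_i'=3$ for some Boolean $e_i,e_i'$, which we quantify existentially and innermost.
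The left-hand sides lie in $\{0,\dots,5\}$, so all these equations hold exactly when $\sum_i6^i(g_i+e_i+e_i')=\sum_i3\cdot6^i$.
Complement each variable that has a negative coefficient, collect the constants on the right, and negate the sentence.
This gives \eqref{eq:sentence}, and PSPACE is closed under complement.

In the next construction the bias holds the current sum, and the centre carries truth values from the inner quantifiers to the outer ones.

\begin{example}\label{ex:pspace}
\textbf{(Star of blades that evaluates a sentence)}
Given \eqref{eq:sentence}, put
\[
N=3r+3,\qquad M=|T|+1,\qquad U=100\Big(N+rM+\sum_kw_k\Big).
\]
\emph{Level $k$}, for $0\le k\le r$, consists of blades $3k+1$, $3k+2$ and $3k+3$.
The blades of level $0$ are positive, with cuts $0,1,2$ respectively.
For $k\ge1$, blades $3k+1$ and $3k+2$ are negative with cut $0$, and blade $3k+3$ is positive with cut $3k$.
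The scales are
\[
W_1=U/2,\qquad W_2=W_3=U+2N-2,\qquad W_5=52U,\qquad W_j=40^jU\ \text{ for all other } j.
\]
For $k\ge1$, write $a_k=p_{3k+3}$ and $b_k=p_{3k+2}$.
Define the \emph{offset} $\tau_k$ of level $k$, and the bias, by
\[
\tau_k=\begin{cases}
Mb_1 & \text{if } k=1,\\
w_k(1-a_k) & \text{if } k\ge2 \text{ and } Q_k=\forall,\\
M(1-a_k)+w_k(1-b_k) & \text{if } k\ge2 \text{ and } Q_k=\exists,
\end{cases}
\qquad
h=U+2\Big(-T+\sum_{k=1}^r\tau_k\Big).
\]
The initial assignment has $x_c=1$, the positive blades at $\sA$, and the negative blades at $\sB$.
\end{example}

This satisfies Definition~\ref{def:star}, because $W_j\ge U/2\ge50N$ and $|h_j|\le U/50$ for all $j\ge1$.
At every assignment we also have
\begin{equation}\label{eq:sizes}
0.9U\le h\le1.1U,\qquad U\le W_2=W_3\le1.02U,\qquad W_2-\beta_2=U-1,\qquad W_3-\beta_3=U+1 .
\end{equation}
Each blade $j\notin\{1,2,3,5\}$ is strong, since $26\sum_{i<j}W_i+\max|h|\le26\sum_{i=0}^{j-1}40^iU<\frac23W_j$.

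\begin{theorem}\label{thm:pspace}
In Example~\ref{ex:pspace}, every steepest ascent from the initial assignment ends with $x_c=1$ if \eqref{eq:sentence} is true, and with $x_c=0$ if it is false.
Consequently, \textsc{Greedy Peak} is PSPACE-complete on constraint graphs of treedepth three.
\end{theorem}

\begin{proof}
In this proof, a \emph{$k$-start} is an assignment with $x_c=1$ in which the positive blades of levels $0,\dots,k$ are at $\sA$, their negative blades are at $\sB$, and all later blades are at $\sA$ or $\sB$.
Its \emph{argument} is $t=-T+\sum_{i>k}\tau_i$.
Offsets are non-negative, so $t+M>0$.
Say that a $k$-start \emph{returns} $q\in\{0,1\}$ if every steepest ascent from it reaches a $(3k+4)$-ready assignment with $x_c=q$, without moving any blade beyond level $k$.
We claim that, for $k\ge1$, a $k$-start with argument $t$ returns the truth value $R_k(t)$ of
\[
Q_ky_k\cdots Q_2y_2:\quad t+\sum_{i=2}^kw_iy_i\ne0 .
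\]
For $k=1$ this sentence is simply $t\ne0$.
Below, (a), (b) and (c) refer to Lemma~\ref{lem:turn}.

\medskip\noindent\textbf{Level $0$:}
A $0$-start has $h=U+2t>0$, so it is $1$-ready.
The bias does not depend on level $0$, so $H=h$ for its three blades.
Since $h>W_1$, blade $1$ fails to kick and moves to $\sB$ by (b).
Using \eqref{eq:sizes}, there are three cases.
\begin{itemize}
\item If $t>0$, then $h\ge U+2$.
Blades $2$ and $3$ also fail by (b), and the start returns $1$.
\item If $t<0$, then $h\le U-2$.
Blade $2$ kicks by (c), with $\sigma=\sigma'=0$, and blade $1$ moves to $\sS$.
Now $\rho=13U-h>0$, so the assignment is $2$-ready.
By two applications of (a), the start returns $0$ with blades $1,2,3$ at $\sS,\sS,\sA$.
\item If $t=0$, then $h=U$.
Blade $2$ fails by (b).
Blade $3$ kicks by (c), with $\sigma=\sigma'=0$, and blades $1$ and $2$ move to $\sS$.
Again $\rho>0$, so the assignment is $3$-ready.
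By (a), the start returns $0$ with blades $1,2,3$ at $\sS,\sS,\sS$.
\end{itemize}

\noindent\textbf{The calls made by level $k\ge1$:}
From a $k$-start with argument $t$, the ascent passes through up to three $(k-1)$-starts, which we refer to as \emph{calls}.
Each has argument $t+\tau_k$ for the current value of $(a_k,b_k)$, and by induction each returns a value.
Recall that $p=0$ at $\sA$ and $p=1$ at $\sB$.

\begin{enumerate}
\item The $k$-start is itself the first call, with $(a_k,b_k)=(0,1)$.
If this call returns $0$, all three blades of level $k$ are at rest, so the $k$-start returns $0$.

\item Otherwise, blades $3k+1$ and $3k+2$ move to $\sS$ by (a), and the strong blade $3k+3$ kicks.
This leaves $x_c=0$, the lower levels at rest with blade $1$ at $\sS$, and level $k$ at $\sA,\sA,\sB$.
As $\rho\ge13U-h>0$, the assignment is $(3k+1)$-ready, so the strong blade $3k+1$ kicks.
Its cut is $0$, so the result is a second call, with level $k$ at $\sB,\sA,\sB$ and $(a_k,b_k)=(1,0)$.
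If this call returns $1$, then so does the $k$-start, by three applications of (a).

\item Otherwise, blade $3k+1$ is at rest and blade $3k+2$ is up at $\sA$ in a $(3k+2)$-ready assignment.
If (c) applies to it, the result is a third call, with level $k$ at $\sB,\sB,\sB$ and $(a_k,b_k)=(1,1)$.
By three applications of (a), the $k$-start then returns whatever this call returns.
\end{enumerate}

\noindent\textbf{Level $1$ tests for zero:}
The three possible calls have arguments $t+M$, $t$ and $t+M$.
The first returns $1$, and so does the third if it is made.
If $t>0$, the second call returns $1$, and hence so does the $1$-start.
If $t<0$, the second call returns $0$ with level $0$ at $\sS,\sS,\sA$.
For blade $5$ we then have
\[
26\sigma+2\sigma'+H\le26(1.52U)+2(1.02U)+1.1U<43U<W_5-\beta_5 .
\]
So (c) applies, the third call is made, and the $1$-start returns $1$.
If $t=0$, the second call returns $0$ with level $0$ at $\sS,\sS,\sS$, and
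\[
\rho'\ge26(2.5U)-1.1U>52U=W_5 .
\]
So blade $5$ fails by (b), blade $6$ moves to $\sS$ by (a), and the $1$-start returns $0$.
This proves the claim for $k=1$.

\medskip\noindent\textbf{Levels $k\ge2$ evaluate the quantifiers:}
Now blade $3k+2$ is strong, so (c) always applies to it.
By induction, the value returned is
\[
\begin{cases}
R_{k-1}(t+w_k)\wedge\big(R_{k-1}(t)\vee R_{k-1}(t)\big) & \text{if } Q_k=\forall,\\
R_{k-1}(t+M)\wedge\big(R_{k-1}(t+w_k)\vee R_{k-1}(t)\big) & \text{if } Q_k=\exists.
\end{cases}
\]
Since $t+M>0$ and all $w_i\ge0$, we have $R_{k-1}(t+M)=1$.
In both cases the value is therefore $R_k(t)$, which proves the claim.

\medskip\noindent
The initial assignment is an $r$-start with argument $-T$, and a $(3r+4)$-ready assignment is a local peak.
So every steepest ascent ends with $x_c=R_r(-T)$, which is the truth value of \eqref{eq:sentence}.
The instance has $6N+1$ variables and weights of polynomial bit length, and it can be built in polynomial time.
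This gives PSPACE-hardness.
Finally, \textsc{Greedy Peak} is in PSPACE, because the ascent can be simulated while storing only its current assignment.
\end{proof}

At treedepth two, \textsc{Greedy Peak} is solvable in polynomial time by direct simulation~\cite{KCJ}.
The same holds for vertex cover number $O(\log n)$ by \cite{Kvc}.

\section{Conclusion}

Binary constraints on a single centre are enough to defeat greedy local search, even when deleting that centre leaves only stars on six variables.
Together with the upper bounds in \cite{star,Kvc}, our results separate the three kinds of ascent at the smallest possible parameter values.
At vertex cover number two, the longest ascent can be exponential while every steepest ascent is linear.
At treedepth three, the steepest ascent can be exponential, with an endpoint that is PSPACE-hard to predict, while the shortest ascent is linear.

Our blades have five leaves, and we do not claim that this number is minimal.
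In particular, we have not determined whether the windmill graphs of \cite{star}, whose blades are single edges, admit exponential steepest ascents.
It would also be interesting to find a graph parameter, less restrictive than vertex cover number, whose bounded values still guarantee that greedy local search is efficient.

\begin{thebibliography}{99}

\bibitem{CCKW} D.~A. Cohen, M.~C. Cooper, A.~Kaznatcheev and M.~Wallace.
Steepest ascent can be exponential in bounded treewidth problems.
\emph{Operations Research Letters} 48(3):217--224, 2020.

\bibitem{star} D.~A. Cohen, P.~G. Jeavons, A.~Kaznatcheev, M.~van Marle and S.~Vazquez Alferez.
Binary constraints on one additional variable can create exponential ascents for local search.
arXiv:2605.12425, 2026.

\bibitem{DS} Y.~Disser and M.~Skutella.
The simplex algorithm is NP-mighty.
In \emph{SODA}, 2015.

\bibitem{FS} J.~Fearnley and R.~Savani.
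The complexity of the simplex method.
In \emph{STOC}, 2015.

\bibitem{HL} A.~Haken and M.~Luby.
Steepest descent can take exponential time for symmetric connection networks.
\emph{Complex Systems} 2(2):191--196, 1988.

\bibitem{Kvc} A.~Kaznatcheev.
Vertex cover number of valued constraints is a structural parameter for efficient local search.
arXiv:2608.06502, 2026.

\bibitem{KCJ} A.~Kaznatcheev, D.~A. Cohen and P.~G. Jeavons.
Representing fitness landscapes by valued constraints to understand the complexity of local search.
\emph{Journal of Artificial Intelligence Research} 69:1077--1102, 2020.

\bibitem{KvM} A.~Kaznatcheev and M.~van Marle.
Exponential steepest ascent from valued constraint graphs of pathwidth four.
In \emph{CP}, 17:1--17:16, 2024.

\bibitem{KVA} A.~Kaznatcheev and S.~Vazquez Alferez.
Greed is slow on sparse graphs of oriented valued constraints.
In \emph{CP}, 18:1--18:13, 2025.

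\bibitem{KV} A.~Kaznatcheev and W.~Volgering.
All ascents exponential from valued constraint graphs of pathwidth three.
arXiv:2601.16156, 2026.

\bibitem{vM} M.~van Marle.
\emph{Complexity of Greedy Local Search for Constraint Satisfaction}.
Master's thesis, Utrecht University, 2025.

\bibitem{MT} B.~Monien and T.~Tscheuschner.
On the power of nodes of degree four in the local max-cut problem.
In \emph{CIAC}, 264--275, 2010.

\bibitem{PSY} C.~H. Papadimitriou, A.~A. Sch\"affer and M.~Yannakakis.
On the complexity of local search.
In \emph{STOC}, 1990.

\bibitem{SM} L.~J. Stockmeyer and A.~R. Meyer.
Word problems requiring exponential time.
In \emph{STOC}, 1973.

\end{thebibliography}

\end{document}
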